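# Minimax and adaptive wavelet estimation of a density and its derivatives from totally positive observations of mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the $r$-th derivative, $r\ge0$, of a component of a finite mixture with known varying weights, when the joint density of the sample is totally positive of order two. Neither stationarity nor mixing is assumed. Each observation may depend strongly on boundedly many others, and the remaining dependence is measured by a weighted average $v$ of Kendall's taus. The components are bounded and slightly regular, the weights satisfy a mild condition, and the squared error is integrated over an interval with mass on both sides. We prove that the minimax rate over Besov balls $B^s_{2,\infty}$ is
$$N^{-2s/(2s+2r+1)}+v^{2s/(2s+\rho)},\qquad \rho=\max(2r-1,0),$$
where $N$ is the effective sample size. For $r=0$, block thresholding attains it without knowledge of $s$ or $v$. For $r\ge1$, $N\asymp n$ and $v=n^{-\alpha}$, we determine, up to the boundary case, the smoothness ranges over which the rates of the independent case can be attained adaptively. These ranges are bounded even when $v=1/n$.

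## 1. Introduction

Let $X_1,\dots,X_n$ be observations in $[0,1]$, where $X_i$ has density
$$h_i(x)=\sum_{d=1}^m w_d(i)f_d(x).$$
The weights $w_d(i)\ge0$ are known and sum to one over $d$. The densities $f_1,\dots,f_m$ are unknown, and the target is $f_\nu^{(r)}$ for a given $\nu$. Ordinary density estimation is the case $m=1$, where our results also appear to be new.

For independent observations, this model was studied in [19], [21] and [22]. Wavelet estimators reach the rate $N^{-2s/(2s+2r+1)}$, where $s$ is the smoothness of $f_\nu^{(r)}$ and $N\le n$ is determined by the weights. Following work on associated samples such as [5], Chesneau [6] obtained this rate for a linear estimator under pairwise positive quadrant dependence (PPQD). He assumes bounded bivariate densities and a covariance condition containing a factor $i^3$. He asks whether hard thresholding is adaptive, and points to the lack of Bernstein and Rosenthal inequalities as the obstacle.

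Adaptive density estimators are known under decay conditions on mixing or weak dependence coefficients, see [23], [18], [11] and [1]. Those conditions involve the joint law of many observations and describe short memory. For long memory, [12] and [14] analyse kernel estimators for moving averages and functions of Gaussian processes. They find an additional error of the order of the variance of a sample mean.

We work with the strongest of Lehmann's notions of positive dependence [17], likelihood ratio dependence, and with its multivariate form, total positivity [15]. Within this subclass of PPQD laws, our only quantitative conditions on the dependence concern Kendall's taus of pairs. Under the assumptions of Section 2, and for the mean integrated squared error (MISE) on an interior interval, we obtain three results.

- We determine the minimax rate (Theorem 4.1). The rate of the independent case survives a definite amount of long memory.
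- Hard and block thresholding satisfy the oracle inequality of the independent case, with an explicit additive term (Theorem 4.2). For the density itself, block thresholding is minimax simultaneously in the smoothness and in the strength of the dependence (Theorem 4.3).
- For derivatives, an additive term of this kind is unavoidable, and it limits the range of adaptation (Theorem 4.4).

This answers the question of [6] for totally positive samples on interior intervals. We do not answer it for general PPQD samples. Proposition 4.5 shows that our rates fail if either restriction is removed.

The main tool is a local comparison with the independent case (Proposition 5.3). It starts from three known devices: conditioning two copies of the sample on their unordered coordinates, called folding in [2]; Newman's domination argument [20]; and Lindeberg's replacement method. The new step is Lemma 5.2, which controls how Kendall's tau is distributed over small intervals.

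Section 2 states the assumptions and Section 3 the wavelet notation. The estimators and results are in Section 4, and the proofs in Section 5.

## 2. Assumptions

Fix $0<b<b'<1$ and a closed interval $J\subset(b,b')$ of positive length. Fix also $C_*\ge2$, $A\ge1$, an integer $L\ge1$, and $0<\eta\le\frac12\min(b,1-b')$. If $r\ge1$, set $\gamma=1$. If $r=0$, fix $\gamma\in(0,1]$, as small as desired.

**Assumptions on $f_1,\dots,f_m$.** For every $d$ and every $t\in(0,1)$,
$$f_d\le C_*,\qquad \int_0^{1-t}|f_d(x+t)-f_d(x)|\,dx\le C_*t^\gamma, \tag{2.1}$$
$$\int_0^b f_d\ge\eta,\qquad \int_{b'}^1f_d\ge\eta. \tag{2.2}$$
The weak derivative $f_\nu^{(r)}$ belongs to $\mathbb L^2([0,1])$. The densities may vanish on parts of $J$.

**Assumptions on the weights.** The matrix $\Gamma_n=\big(n^{-1}\sum_iw_k(i)w_\ell(i)\big)_{k,\ell}$ is invertible. As in [19], put
$$a_\nu(i)=\sum_{d=1}^m(\Gamma_n^{-1})_{\nu,d}\,w_d(i),\qquad z_n=\frac1n\sum_{i=1}^na_\nu^2(i),\qquad N=\frac n{z_n}.$$
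Then
$$\frac1n\sum_{i=1}^na_\nu(i)w_d(i)=\mathbf 1_{\{d=\nu\}},\qquad z_n=(\Gamma_n^{-1})_{\nu,\nu}\ge1. \tag{2.3}$$
We assume
$$\max_d|(\Gamma_n^{-1})_{\nu,d}|\le Az_n. \tag{2.4}$$
If the eigenvalues of $\Gamma_n$ are at least $1/A$, then (2.4) holds and $z_n\le A$.

**Assumptions on $X_1,\dots,X_n$.** The sample is *totally positive* (MTP$_2$) if it has a density $p$ such that
$$p(x\wedge y)\,p(x\vee y)\ge p(x)\,p(y),\qquad x,y\in[0,1]^n, \tag{2.5}$$
with coordinatewise minimum and maximum. This property passes to marginals [15]. It therefore implies that, for $i\ne\ell$, the density $h_{i,\ell}$ of $(X_i,X_\ell)$ satisfies
$$h_{i,\ell}(x,y)h_{i,\ell}(x',y')\ge h_{i,\ell}(x',y)h_{i,\ell}(x,y')\quad\text{for almost all }x<x',\ y<y'. \tag{2.6}$$
Our linear estimator needs only (2.6).

Examples of (2.5) are Markov chains with totally positive transition densities, and Gaussian copulas whose inverse correlation matrix has nonpositive off-diagonal entries [15]. Another is a mixture whose hidden labels have an MTP$_2$ law, whose components increase in the likelihood ratio order, and whose observations are independent given the labels.

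Let $X'$ be an independent copy of the sample. Kendall's tau is
$$\tau_{i,\ell}=\mathbb E\big(\operatorname{sign}(X_i-X_i')\operatorname{sign}(X_\ell-X_\ell')\big).$$
Call the pair $(i,\ell)$ *strong* if $\tau_{i,\ell}>\eta^2$, and *weak* otherwise. The pairs $(i,i)$ are strong. For a number $v\in(0,1]$, which may depend on $n$, we assume
$$\#\{\ell:(i,\ell)\text{ is strong}\}\le L\quad\text{for every }i, \tag{2.7}$$
$$\frac1{n^2}\sum_{(i,\ell)\text{ weak}}|a_\nu(i)||a_\nu(\ell)|\,\tau_{i,\ell}\le v. \tag{2.8}$$

Condition (2.7) holds for some $L$ whenever $\tau_{i,\ell}\to0$ uniformly as $|i-\ell|\to\infty$, however slowly. If the sums $\sum_\ell\tau_{i,\ell}$ are bounded, (2.7) holds and one can take $v$ of order $1/N$. If $\tau_{i,\ell}\le C|i-\ell|^{-\alpha}$ with $0<\alpha<1$, one can take $v$ of order $z_nn^{-\alpha}$.

These conditions can be checked on covariances. Under (2.6), Kendall's tau is at most Spearman's rho [4], so Hoeffding's covariance formula gives $\tau_{i,\ell}\le12C_*^2\operatorname{Cov}(X_i,X_\ell)$. In particular, the covariance condition of [6] gives (2.8) with $v$ of order $1/N$, even when its factor $i^3$ is deleted.

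## 3. Wavelets and Besov balls

We use the boundary-corrected Daubechies basis $(\phi_{j,k},\psi_{j,k})$ of $\mathbb L^2([0,1])$ from [8]. The functions $\phi,\psi$ are of class $C^r$, and $\psi$ has $s^*$ vanishing moments. All smoothness indices below lie in $(0,s^*)$.

Choose the coarsest level $j_*\ge1$ so large that every basis function of level $j\ge j_*$ whose support meets $J$ is supported in $(b,b')$ and is unaffected by the boundary correction. Thus $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$ for these functions. Let $\Lambda_j$ be the set of consecutive indices $k$ for which the support of $\psi_{j,k}$ meets $J$. Define $\Lambda_*$ likewise for $\phi_{j_*,k}$.

A function $h$ with coefficients $\beta_{j,k}=\int h\psi_{j,k}$ belongs to $B^s_{2,\infty}(M)$ if
$$\sup_{j\ge j_*}2^{2js}\sum_k\beta_{j,k}^2\le M.$$
For smooth $h$, the standard bound $(\sum_k\beta_{j,k}^2)^{1/2}\le C\min(\|h\|_2,2^{-js^*}\|h^{(s^*)}\|_2)$ gives
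$$2^{js}\Big(\sum_k\beta_{j,k}^2\Big)^{1/2}\le C\|h\|_2^{1-s/s^*}\|h^{(s^*)}\|_2^{s/s^*}. \tag{3.1}$$

From now on, $M>0$ is fixed and $\beta_{j,k}$ refers to $f_\nu^{(r)}$. Let $\mathcal P(s,v)$ be the set of laws of the sample that satisfy the assumptions of Section 2, including (2.5), and have $f_\nu^{(r)}\in B^s_{2,\infty}(M)$. Let $\mathcal P_2(s,v)\supset\mathcal P(s,v)$ be the class obtained by requiring only (2.6) in place of (2.5).

## 4. Estimators and results

The risk of an estimator $\tilde f$ under a law $P$ is
$$R(\tilde f,P)=\mathbb E_P\int_J\big(\tilde f(x)-f_\nu^{(r)}(x)\big)^2dx.$$
All results are for $N$ large enough. The constants $C,c>0$ may depend on the fixed quantities above and on the smoothness indices, but not on $n$, $v$, the weights or the law.

Put
$$\hat\beta_{j,k}=\frac{(-1)^r}n\sum_{i=1}^na_\nu(i)\,\psi_{j,k}^{(r)}(X_i),$$
and define $\hat\alpha_{j_*,k}$ in the same way from $\phi_{j_*,k}$. The linear estimator is
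$$\hat f_{\rm lin}=\sum_{k\in\Lambda_*}\hat\alpha_{j_*,k}\phi_{j_*,k}+\sum_{j=j_*}^{j_0-1}\sum_{k\in\Lambda_j}\hat\beta_{j,k}\psi_{j,k}.$$
On $J$ it is the estimator of [6], with a different choice of level. We set $\rho=\max(2r-1,0)$ and take the smallest $j_0\ge j_*$ with
$$2^{j_0}\ge\min\big(N^{1/(2s+2r+1)},\,v^{-1/(2s+\rho)}\big).$$

**Theorem 4.1.** *Let $\Psi=N^{-2s/(2s+2r+1)}+v^{2s/(2s+\rho)}$. Then*
$$\sup_{P\in\mathcal P_2(s,v)}R(\hat f_{\rm lin},P)\le C\Psi.$$
*If $s+r\ge\gamma$, which is automatic for $r\ge1$, then also*
$$\inf_{\tilde f}\sup_{P\in\mathcal P(s,v)}R(\tilde f,P)\ge c\Psi,$$
*where the infimum is over all estimators.*

For example, let $m=1$ and $\tau_{i,\ell}\le|i-\ell|^{-\alpha}$ with $0<\alpha<1$. The laws in our lower bound with $v=n^{-\alpha}$ satisfy this decay condition. Hence the rate of the independent case holds over this class exactly when $\alpha\ge(2s+\rho)/(2s+2r+1)$, a number smaller than one.

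For thresholding, split $\Lambda_j$ into blocks $B$ of $D_j$ consecutive indices, the last block possibly shorter. We consider $D_j=1$, which is *hard thresholding* [9], and $D_j=j$, which is *block thresholding* in the spirit of [13] and [7]. Write $\hat\beta_{j,B}=(\hat\beta_{j,k})_{k\in B}$, let $\|\cdot\|$ be the Euclidean norm, and set $\lambda_j=\kappa2^{jr}\sqrt{j/N}$. Define
$$\hat f=\sum_{k\in\Lambda_*}\hat\alpha_{j_*,k}\phi_{j_*,k}+\sum_{j=j_*}^{j_1}\sum_B\mathbf 1_{\{\|\hat\beta_{j,B}\|\ge\lambda_j\}}\sum_{k\in B}\hat\beta_{j,k}\psi_{j,k}.$$
Here $\kappa$ is a large enough constant depending only on $\psi,r,C_*,A$ and $L$.

**Theorem 4.2.** *Under the assumptions of Section 2, including (2.5), suppose that $j_12^{j_1}\le N$ if $r=0$, and $2^{3j_1}\le N$ if $r\ge1$. Then*
$$R(\hat f,P)\le C\Big(\sum_{j=j_*}^{j_1}\sum_B\min(\|\beta_{j,B}\|^2,\lambda_j^2)+\sum_{j>j_1}\sum_k\beta_{j,k}^2+\frac1N+v\Theta\Big),$$
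*where $\Theta=1$ if $r=0$, and $\Theta=D_{j_1}^22^{j_1(2r-1)}$ if $r\ge1$.*

The dependence enters only through the constants and the last term.

**Theorem 4.3.** *Let $r=0$, and let $j_1$ be the largest integer with $j_12^{j_1}\le N$. For every $s$ and $v$, block thresholding satisfies*
$$\sup_{P\in\mathcal P(s,v)}R(\hat f,P)\le C\big(N^{-2s/(2s+1)}+v\big).$$
*This is the minimax rate whenever $s\ge\gamma$. Hard thresholding satisfies the same bound with $N/\ln N$ in place of $N$. Neither estimator uses $s$, $M$, $\gamma$ or $v$.*

Derivatives behave differently.

**Theorem 4.4.** *Let $r\ge1$, fix $s_0$, and put $\theta_0=(2r-1)/(2s_0+2r+1)$.*

*(a) Let $j_1$ be the largest integer with $2^{j_1}\le N^{1/(2s_0+2r+1)}$. For every $s\ge s_0$ and every $v$, the maximal risk over $\mathcal P(s,v)$ is at most*
$$C\big(N^{-2s/(2s+2r+1)}+vN^{\theta_0}(\ln N)^2\big)\quad\text{for block thresholding,}$$
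$$C\big((\ln N/N)^{2s/(2s+2r+1)}+vN^{\theta_0}\big)\quad\text{for hard thresholding.}$$

*(b) Suppose $z_n\le z^*$. Let $\tilde f$ have risk at most $C_1n^{-2s_0/(2s_0+2r+1)}$ under every product law in $\mathcal P(s_0,v)$. For large $n$ there is a law $P_0$ with uniform components, belonging to $\mathcal P(s,v)$ for every $s$, such that*
$$R(\tilde f,P_0)\ge c\min\big(vn^{\theta_0},\,n^{-2s_0/(2s_0+2r+1)}\big).$$
*Here $c$ also depends on $C_1$ and $z^*$.*

*(c) Suppose $z_n\le z^*$, $v=n^{-\alpha}$ and $s_1>s_0$. Put*
$$\alpha^*=\frac{2s_1}{2s_1+2r+1}+\frac{2r-1}{2s_0+2r+1}.$$
*If $\alpha>\alpha^*$, block thresholding has maximal risk $O(n^{-2s/(2s+2r+1)})$ over $\mathcal P(s,v)$ for every $s\in[s_0,s_1]$. If $\alpha<\alpha^*$, no estimator has this property at both $s_0$ and $s_1$.*

For $v=1/n$, each class separately has the minimax rate of the independent case. Yet adaptation is possible for $s_1$ below $\frac{2r+1}{2r-1}(s_0+1)$ and impossible above it. The case $\alpha=\alpha^*$ is not decided here.

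The last result explains why we use an interior interval and total positivity.

**Proposition 4.5.** *Let $s+r\ge1/2$.*

*(i) If the error is integrated over $[0,1]$, the minimax risk over $\mathcal P(s,v)$ is at least $cv^{2s/(2s+2r+1)}$.*

*(ii) If (2.5) is replaced by association, or by PPQD, the minimax risk on $J$ is at least $cv^{2s/(2s+2r+3)}$.*

## 5. Proofs

Write $a_i=a_\nu(i)/n$. Using $2|a_ia_\ell|\le a_i^2+a_\ell^2$ for the third relation, our assumptions give
$$\sum_ia_i^2=\frac1N,\qquad|a_i|\le\frac AN,\qquad\sum_{\rm strong}|a_ia_\ell|\le\frac LN,\qquad\sum_{\rm weak}|a_ia_\ell|\tau_{i,\ell}\le v. \tag{5.1}$$

Let $X_i^-=\min(X_i,X_i')$, $X_i^+=\max(X_i,X_i')$ and $\sigma_i=\operatorname{sign}(X_i-X_i')$. Then $X_i=X_i^{\sigma_i}$ and $\tau_{i,\ell}=\mathbb E(\sigma_i\sigma_\ell)$. Let $\mathcal G$ be the $\sigma$-field generated by $(X^-,X^+)$.

**Lemma 5.1.** *Assume (2.5), or $n=2$ and (2.6). Then $\mathbb E(\sigma_i\sigma_\ell\mid\mathcal G)\ge0$. Let $G$ be a bounded function of $(X^-,X^+,\sigma)$ that changes by at most $d_i$ when $\sigma_i$ alone is reversed, where $d_i$ is bounded and $\mathcal G$-measurable. Then*
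$$|\mathbb E(G\sigma_\ell)|\le\frac12\sum_i\mathbb E(d_i\sigma_i\sigma_\ell).$$

*Proof of Lemma 5.1.* Given $\mathcal G$, the probability that $\sigma=\epsilon$ is proportional to $p(X^\epsilon)p(X^{-\epsilon})$. This law on $\{-1,1\}^n$ is symmetric and satisfies the lattice condition (2.5). By the FKG inequality [10], nondecreasing functions of $\sigma$ therefore have nonnegative conditional covariance. Apply this to $\sigma_\ell$, which is conditionally centred, paired with $\sigma_i$ or with $\frac12\sum_id_i\sigma_i\pm G$. □

For bounded real functions $g,\tilde g$,
$$\operatorname{Cov}(g(X_i),\tilde g(X_\ell))=\tfrac12\mathbb E\Big(\sigma_i\sigma_\ell\big(g(X_i^+)-g(X_i^-)\big)\big(\tilde g(X_\ell^+)-\tilde g(X_\ell^-)\big)\Big).$$
Under (2.6), Lemma 5.1 applied to the pair gives
$$|\operatorname{Cov}(g(X_i),\tilde g(X_\ell))|\le\tfrac12\operatorname{osc}(g)\operatorname{osc}(\tilde g)\,\tau_{i,\ell}, \tag{5.2}$$
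where $\operatorname{osc}=\sup-\inf$. Taking indicators and using (2.2), every weak pair satisfies
$$\mathbb P(X_i<b,X_\ell>b')\ge q,\qquad\mathbb P(X_i>b',X_\ell<b)\ge q,\qquad q=\eta^2/2. \tag{5.3}$$

For an interval $I\subset(b,b')$, put
$$\pi_i(I)=\mathbb P(X_i\in I),\qquad U_i(I)=\mathbf 1_I(X_i)+\mathbf 1_I(X_i'),\qquad V_i(I)=\mathbf 1_I(X_i)\mathbf 1_I(X_i').$$
Put also $e_i=\mathbf 1_{\{X_i^-<b',\,X_i^+>b\}}$. Both $U_i(I)$ and $V_i(I)$ vanish when $e_i=0$. We use the convention $0/0=0$.

**Lemma 5.2.** *Let $(i,\ell)$ be a weak pair satisfying (2.6). Let $W\ge0$ be a bounded function of $(X_\ell^-,X_\ell^+)$ that vanishes when $e_\ell=0$. For every interval $I\subset(b,b')$,*
$$\mathbb E\big(U_i(I)W\sigma_i\sigma_\ell\big)\le q^{-1}\pi_i(I)\,\mathbb E(e_iW\sigma_i\sigma_\ell). \tag{5.4}$$
*For disjoint intervals $I_1,I_2,\ldots\subset(b,b')$,*
$$\sum_k\frac{\mathbb E\big(V_i(I_k)W\sigma_i\sigma_\ell\big)}{\pi_i(I_k)^2}\le q^{-2}\,\mathbb E(W\sigma_i\sigma_\ell). \tag{5.5}$$

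*Proof of Lemma 5.2.* Pointwise statements below hold for almost all values of the variables. Write $h=h_{i,\ell}$ and, for $y<y'$,
$$\Delta(x,x')=h(x,y)h(x',y')-h(x',y)h(x,y').$$
This is nonnegative for $x<x'$. For any bounded function $W'$ of $(X_i^-,X_i^+)$,
$$\mathbb E(W'W\sigma_i\sigma_\ell)=2\iint_{y<y'}W(y,y')\iint_{x<x'}W'(x,x')\Delta(x,x')\,dx\,dx'\,dy\,dy'.$$
It suffices to compare the inner integrals for fixed $y<y'$ with $y<b'$ and $y'>b$.

Let $x_1<x<x_3$ and $z<y'$. We claim that
$$\Delta(x_1,x)h(x_3,z)\le\Delta(x_1,x_3)h(x,z). \tag{5.6}$$
The identity
$$\Delta(x_1,x_3)h(x,y')=\Delta(x_1,x)h(x_3,y')+\Delta(x,x_3)h(x_1,y')$$
gives $\Delta(x_1,x)h(x_3,y')\le\Delta(x_1,x_3)h(x,y')$. Also, (2.6) gives $h(x,y')h(x_3,z)\le h(x,z)h(x_3,y')$. Together these prove (5.6) when $h(x_3,y')>0$. If $h(x_3,y')=0<h(x_3,z)$, then (2.6) forces $h(x_1,y')=h(x,y')=0$, so $\Delta(x_1,x)=0$. If $h(x_3,z)=0$, the claim is trivial.

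Reflecting both variables gives, for $z>y$,
$$\Delta(x,x_3)h(x_1,z)\le\Delta(x_1,x_3)h(x,z).$$

Now let $x\in(b,b')$, and put $h^-(x)=\int_0^bh(x,z)dz$ and $h^+(x)=\int_{b'}^1h(x,z)dz$. Note that $h^-+h^+\le h_i$. Integrate (5.6) over $x_3>b'$, $z<b$, and its reflection over $x_1<b$, $z>b'$. By (5.3), for all $x_1<x<x_3$,
$$q\Delta(x_1,x)\le h^-(x)\int_{b'}^1\Delta(x_1,t)\,dt,\qquad q\Delta(x,x_3)\le h^+(x)\int_0^b\Delta(t,x_3)\,dt. \tag{5.7}$$
It follows that
$$\int_0^x\Delta(t,x)\,dt+\int_x^1\Delta(x,t)\,dt\le\frac{h_i(x)}q\iint_{t<t',\ t<b',\ t'>b}\Delta(t,t')\,dt\,dt'.$$
Integration over $x\in I$ proves (5.4).

For (5.5), put
$$F_-(x)=\int_0^b\Delta(t,x)\,dt,\qquad F_+(x)=\int_{b'}^1\Delta(x,t)\,dt,\qquad\Delta_0=\int_0^b\!\int_{b'}^1\Delta(t,t')\,dt'\,dt,$$
and $F=F_-+F_+$. By (5.7), $F\le\Delta_0h_i/q$ on $(b,b')$.

Let $b<x<x'<b'$. If $\Delta_0=0$, then (5.7) gives $q\Delta(x,x')\le h^-(x')F_+(x)=0$, and there is nothing to prove. Otherwise, integrate the Plücker identity
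$$\Delta(t,t')\Delta(x,x')=\Delta(t,x')\Delta(x,t')-\Delta(t,x)\Delta(x',t')$$
over $t<b$ and $t'>b'$ to get
$$\Delta_0\Delta(x,x')=F_-(x')F_+(x)-F_-(x)F_+(x').$$
Thus $\Delta(x,x')=0$ unless $F(x)F(x')>0$. On $\{F>0\}$, define $\vartheta=F_-/F\in[0,1]$. The right-hand side equals $F(x)F(x')(\vartheta(x')-\vartheta(x))$. Hence $\vartheta$ is essentially nondecreasing, and
$$\Delta(x,x')\le q^{-2}\Delta_0\,h_i(x)h_i(x')\big(\vartheta(x')-\vartheta(x)\big).$$
The essential oscillations of $\vartheta$ on the sets $I_k\cap\{F>0\}$ sum to at most one. Therefore
$$\sum_k\pi_i(I_k)^{-2}\iint_{x<x',\ x,x'\in I_k}\Delta\le q^{-2}\Delta_0\le q^{-2}\iint_{x<x'}\Delta.$$
This proves (5.5). □

For a weak pair, define
$$\omega_{i,\ell}(I)=\pi_\ell(I)^{-2}\,\mathbb E\big(e_iV_\ell(I)\sigma_i\sigma_\ell\big).$$
Apply (5.4) with $W=V_\ell(I)$. Then apply it with $W=U_\ell(I)$, and once more with $i,\ell$ exchanged and $W=e_i$. Omitting $I$ from the notation, we obtain
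$$\mathbb E(U_iV_\ell\sigma_i\sigma_\ell)\le q^{-1}\pi_i\pi_\ell^2\,\omega_{i,\ell},\qquad\mathbb E(U_iU_\ell\sigma_i\sigma_\ell)\le q^{-2}\pi_i\pi_\ell\,\tau_{i,\ell}. \tag{5.8}$$
For disjoint intervals, (5.5) with $i,\ell$ exchanged and $W=e_i$ gives
$$\sum_k\omega_{i,\ell}(I_k)\le q^{-2}\tau_{i,\ell}. \tag{5.9}$$

Let $X_1^*,\dots,X_n^*$ be independent, with densities $h_1,\dots,h_n$, and independent of $(X,X')$.

**Proposition 5.3.** *Assume (2.2) and the hypothesis of Lemma 5.1. Let $c_1,\dots,c_n$ be real numbers with $c_ic_\ell=0$ for every strong pair $i\ne\ell$. Let $g:[0,1]\to\mathbb R^D$ be measurable, satisfy $\|g\|\le1$, and vanish outside an interval $I\subset(b,b')$. Put*
$$S=\sum_ic_i\big(g(X_i)-\mathbb Eg(X_i)\big),$$
*and define $S^*$ likewise from $X^*$. Let $\Phi\in C^2(\mathbb R^D)$ have a Hessian that is bounded by $\Phi_2$ and is $\Phi_3$-Lipschitz, in operator norm. Then*
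$$|\mathbb E\Phi(S)-\mathbb E\Phi(S^*)|\le q^{-2}\sum_{\substack{i<\ell\\ \rm weak}}|c_ic_\ell|\,\pi_i\Big(\Phi_2\pi_\ell\,\omega_{i,\ell}+\Phi_2\|\mathbb Eg(X_\ell)\|\tau_{i,\ell}+\Phi_3|c_\ell|\pi_\ell\tau_{i,\ell}\Big).$$

*Proof of Proposition 5.3.* Replace the observations by their starred versions one at a time. For a fixed $\ell$, put
$$T=\sum_{i<\ell}c_ig(X_i)+\sum_{i>\ell}c_ig(X_i^*)-\sum_ic_i\mathbb Eg(X_i),\qquad G(t,y)=\Phi(t+c_\ell g(y))-\Phi(t).$$
Then $\mathbb E\Phi(S)-\mathbb E\Phi(S^*)=\sum_\ell E_\ell$, where $E_\ell=\mathbb E\big(G(T,X_\ell)-G(T,X_\ell^*)\big)$. The function $G(t,\cdot)$ vanishes outside $I$, so we may assume $\pi_\ell>0$.

Let $\bar G(t)=\pi_\ell^{-1}\mathbb EG(t,X_\ell)$. We have
$$E_\ell=\mathbb E\Big(\frac{V_\ell}{\pi_\ell}\big(G(T,X_\ell)-G(T,X_\ell')\big)+\bar G(T)\big(\mathbf 1_I(X_\ell)-\mathbf 1_I(X_\ell')\big)\Big).$$
Indeed, integrating out $X_\ell'$ turns the integrand into $G(T,X_\ell)-\pi_\ell\bar G(T)$. The integrand equals $\sigma_\ell H(T)$, where
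$$H(t)=\frac{V_\ell}{\pi_\ell}\big(G(t,X_\ell^+)-G(t,X_\ell^-)\big)+\bar G(t)\big(\mathbf 1_I(X_\ell^+)-\mathbf 1_I(X_\ell^-)\big).$$

The gradient $\nabla_tG(t,y)$ has norm at most $\Phi_2|c_\ell|$. By Taylor's formula, it differs from $c_\ell\nabla^2\Phi(t)g(y)$ by at most $\frac12\Phi_3c_\ell^2\mathbf 1_I(y)$. Hence $H$ is Lipschitz, with the $\mathcal G$-measurable constant
$$K_\ell=|c_\ell|\Big(\frac{2\Phi_2}{\pi_\ell}V_\ell+\Big(\frac{\Phi_2\|\mathbb Eg(X_\ell)\|}{\pi_\ell}+\frac{\Phi_3|c_\ell|}2\Big)U_\ell\Big).$$
Reversing $\sigma_i$ moves $T$ by at most $|c_i|U_i$ if $i<\ell$, and leaves it unchanged otherwise. Lemma 5.1, applied conditionally on $X^*$, gives
$$|E_\ell|\le\frac12\sum_{i<\ell}|c_i|\,\mathbb E(K_\ell U_i\sigma_i\sigma_\ell).$$
Insert (5.8) and sum over $\ell$. □

**Bounds at one resolution level.** Choose $K$ with $\sum_k\psi^{(r)}(x-k)^2\le K^2$ for all $x$. Put
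$$g_{j,k}(x)=K^{-1}\psi^{(r)}(2^jx-k),\qquad g_B=(g_{j,k})_{k\in B}.$$
Then $\|g_B\|\le1$. By (2.3) and integration by parts, all the empirical coefficients we use are unbiased. Thus
$$\hat\beta_{j,B}-\beta_{j,B}=(-1)^rK2^{j(r+1/2)}S_B,\qquad S_B=\sum_ia_i\big(g_B(X_i)-\mathbb Eg_B(X_i)\big). \tag{5.10}$$

The function $g_B$ vanishes outside an interval $I_B\subset(b,b')$ of length at most $CD_j2^{-j}$. At each level, these intervals split into boundedly many families of disjoint intervals. By (2.1) and (5.9),
$$\pi_i(I_B)\le CD_j2^{-j},\qquad\sum_B\pi_\ell(I_B)\le C,\qquad\sum_B\omega_{i,\ell}(I_B)\le C\tau_{i,\ell}. \tag{5.11}$$

Since $\int g_{j,k}=0$, we have $|\mathbb Eg_{j,k}(X_\ell)|\le C2^j\iint|h_\ell(x)-h_\ell(y)|\,dx\,dy$, with $x,y$ ranging over the support interval of $\psi_{j,k}$. Summing over $k$ and using (2.1) gives
$$\sum_B\|\mathbb Eg_B(X_\ell)\|\le C2^j\int_0^{C2^{-j}}t^\gamma\,dt\le C2^{-j\gamma}. \tag{5.12}$$

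Finally, (5.1) and (5.2) give
$$\sum_{k\in\Lambda_*}\operatorname{Var}(\hat\alpha_{j_*,k})\le C(1/N+v). \tag{5.13}$$
Basis functions whose supports miss $J$ vanish on $J$. By orthonormality, the loss is at most the sum of the squared coefficient errors over $\Lambda_*$ and the sets $\Lambda_j$.

*Proof of the upper bound in Theorem 4.1.* Take blocks of length one. For a strong pair, $\sum_kg_{j,k}^2\le1$ gives
$$\sum_{k\in\Lambda_j}|\operatorname{Cov}(g_{j,k}(X_i),g_{j,k}(X_\ell))|\le1.$$
For a weak pair, apply Proposition 5.3 to that pair alone, with both coefficients equal to one and $\Phi(t)=t^2/2$. By (5.11) and (5.12), the same sum is then at most $C2^{-j(1+\gamma)}\tau_{i,\ell}$. Hence, by (5.1) and (5.10),
$$\sum_{k\in\Lambda_j}\operatorname{Var}(\hat\beta_{j,k})\le C\Big(\frac{2^{j(2r+1)}}N+v2^{j(2r-\gamma)}\Big).$$
Sum over $j<j_0$, and add (5.13) and the squared bias. This gives
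$$R(\hat f_{\rm lin},P)\le C\Big(\frac{2^{j_0(2r+1)}}N+v2^{j_0\rho}+2^{-2j_0s}\Big)\le C\Psi.\qquad\square$$

*Proof of Theorem 4.2.* For vectors $\beta,\xi$ and $\lambda>0$,
$$\big\|(\beta+\xi)\mathbf 1_{\{\|\beta+\xi\|\ge\lambda\}}-\beta\big\|^2\le9\min(\|\beta\|^2,\lambda^2)+36(\|\xi\|-\lambda/4)_+^2. \tag{5.14}$$
To see this, note that the error has norm at most $\|\xi\|+\lambda$. If $\|\xi\|\ge\lambda/2$, this is at most $6(\|\xi\|-\lambda/4)$. If $\|\xi\|<\lambda/2$, the norm equals $\|\beta\|$ when $\|\beta\|\le\lambda/2$, and is at most $3\min(\|\beta\|,\lambda)$ otherwise.

By (5.13) and (5.14), it remains to show that $\sum_{j\le j_1}\mathcal E_j\le C(1/N+v\Theta)$, where
$$\mathcal E_j=\sum_B\mathbb E\big(\|\hat\beta_{j,B}-\beta_{j,B}\|-\lambda_j/4\big)_+^2.$$

*Step 1: reduction to weak pairs.* By (2.7) and greedy colouring, $\{1,\dots,n\}$ splits into $L$ classes, none containing a strong pair of distinct indices. Write $S_B=\sum_{\mathcal C}S_{B,\mathcal C}$ accordingly. Put
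$$\varsigma=(2^{-j}/N)^{1/2},\qquad\kappa'=\kappa/(8LK),\qquad\mu=\kappa'\sqrt j\,\varsigma.$$
Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=\min(1,(x-1)_+)$, and set $\Phi(t)=\mu^2\varphi(\|t\|/\mu)$. Then
$$\tfrac12(\|t\|-2\mu)_+^2\le\Phi(t)\le\tfrac12(\|t\|-\mu)_+^2.$$
With $x=\|t\|/\mu$ and $e=t/\|t\|$, the Hessian of $\Phi$ is
$$\varphi''(x)\,ee^\top+\frac{\varphi'(x)}x\,(\mathrm{Id}-ee^\top).$$
It vanishes for $x\le1$, and both scalar coefficients are $1$-Lipschitz with values in $[0,1]$. So $\Phi_2=1$ and $\Phi_3=4/\mu$ are valid in every dimension. By (5.10), the triangle inequality and the Cauchy–Schwarz inequality,
$$\mathcal E_j\le C2^{j(2r+1)}\sum_{\mathcal C}\sum_B\mathbb E\Phi(S_{B,\mathcal C}). \tag{5.15}$$

*Step 2: independent observations.* We use Talagrand's inequality in the form of [16, Theorem 1.1]. Let $Y$ be a countable supremum of sums of independent centred terms bounded by $\beta^*$, each sum having variance at most $V$. Then
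$$\mathbb P(Y\ge\mathbb EY+t)\le\exp\Big(-\frac{t^2}{2V+4\beta^*\mathbb EY+3\beta^*t}\Big).$$
Take $Y=\|S^*_{B,\mathcal C}\|$. For unit vectors $e$, bounded overlap of the supports gives $\int\langle e,g_B\rangle^2\le C2^{-j}$. Hence $V\le C\varsigma^2$, and $\mathbb EY\le C_0\sqrt j\,\varsigma$ because $D_j\le j$. Since $j2^j\le N$, we can take $\beta^*=2A/N\le2A\varsigma/\sqrt j$. Therefore
$$\mathbb P\big(Y\ge(C_0+x)\sqrt j\,\varsigma\big)\le e^{-cxj},\qquad x\ge1,$$
with $C_0,c$ depending only on $\psi,r,C_*,A$. Integrating this tail and taking $\kappa'$ large enough gives
$$\mathbb E\Phi(S^*_{B,\mathcal C})\le C\varsigma^22^{-j(2r+2)}.$$
There are at most $2^j$ blocks, so these terms contribute at most $C2^{-j}/N$ to (5.15).

*Step 3: comparison.* Apply Proposition 5.3 with $c_i=a_i\mathbf 1_{\{i\in\mathcal C\}}$. By (5.1), (5.11) and (5.12),
$$\sum_B\big|\mathbb E\Phi(S_{B,\mathcal C})-\mathbb E\Phi(S^*_{B,\mathcal C})\big|\le CvD_j2^{-j}\Big(D_j2^{-j}+2^{-j\gamma}+\frac1{N\mu}\Big).$$
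Consequently
$$\mathcal E_j\le\frac{C2^{-j}}N+Cv2^{2jr}\Big(D_j^22^{-j\gamma}+D_j\sqrt{\frac{2^j}{jN}}\Big).$$
If $r=0$, the bracket is at most $j^22^{-j\gamma}+\sqrt{j2^j/N}$, whose sum over $j\le j_1$ is bounded. If $r\ge1$, then $\gamma=1$ and $\sqrt{2^j/N}\le2^{-j}$, so the bracket is at most $2D_j^22^{-j}$. In both cases, summation over $j$ completes the proof. □

*Proof of Theorem 4.3 and of Theorem 4.4(a).* For block thresholding, level $j$ has at most $2^{j+1}/j$ blocks. The first term in Theorem 4.2 is therefore at most
$$C\sum_j\min\big(2^{-2js},\,2^{j(2r+1)}/N\big)\le CN^{-2s/(2s+2r+1)}.$$
For hard thresholding, the same calculation applies with $N/\ln N$ in place of $N$, because $j_1\le C\ln N$. For both choices of $j_1$, the second term is at most $C2^{-2j_1s}\le CN^{-2s/(2s+2r+1)}$. Inserting the value of $\Theta$ gives the stated bounds. The optimality in Theorem 4.3 is the lower bound of Theorem 4.1, proved below. □

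**Laws used in the lower bounds.** Call a smooth function $u$ on $[0,1]$ *admissible* if $u^{(r)}\in B^s_{2,\infty}(M)$ and
$$\int_0^1u=0,\qquad A\|u\|_\infty\le\eta/4,\qquad A\int_0^{1-t}|u(x+t)-u(x)|\,dx\le t^\gamma\quad(0<t<1).$$
Let $\zeta\in[-A,A]^m$ with $\zeta_\nu=1$. The densities $f_d=1+\zeta_du$ satisfy (2.1) and (2.2). They give $h_i=1+t_iu$, where $t_i=\sum_dw_d(i)\zeta_d$. The product law $P_u$ with these marginals belongs to $\mathcal P(s,v)$. We use two choices of $\zeta$.

- *First choice:* $\zeta_d=(\Gamma_n^{-1})_{\nu,d}/z_n$. Then $t_i=a_\nu(i)/z_n$, $\sum_it_i^2=N$ and $\sum_i|a_it_i|=1$.
- *Second choice:* $\zeta_d=\mathbf 1_{\{d=\nu\}}$. Then $t_i=w_\nu(i)\ge0$ and $(\sum_i|a_it_i|)^2\le z_n$.

For $\varepsilon\in(0,1/2]$, let $Z_+,Z_-$ be independent, each equal to $1$ with probability $\varepsilon$ and to $-\varepsilon/(1-\varepsilon)$ otherwise. They are centred, with variance at most $2\varepsilon$. Given $Z_\pm$, let the $X_i$ be independent, with density $1+Z_+t_iu$ if $t_i\ge0$ and $1+Z_-t_iu$ otherwise. Call the resulting law $P_0$. Its marginals are uniform, so it corresponds to $f_1=\dots=f_m=1$.

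If $u$ is nondecreasing, the function $(z,x)\mapsto1+z|t_i|u(x)$ is totally positive, since its minors are $|t_i|(z'-z)(u(x')-u(x))$. The joint density of $(Z_+,-Z_-,X)$ is then MTP$_2$. Hence its marginal $P_0$ satisfies (2.5).

Under $P_0$, each pair has density $1+\theta u(x)u(y)$ with $0\le\theta\le2\varepsilon|t_it_\ell|$. Its copula $\mathsf C$ has Kendall's tau $4\int\mathsf C\,d\mathsf C-1=8\theta(\int xu)^2$. So all pairs $i\ne\ell$ are weak, and (2.8) holds as soon as
$$16\,\varepsilon\Big(\int_0^1xu(x)\,dx\Big)^2\Big(\sum_i|a_it_i|\Big)^2\le v. \tag{5.16}$$

As measures, $P_0\ge\varepsilon'P_u$, with $\varepsilon'=\varepsilon^2$ for the first choice and $\varepsilon'=\varepsilon$ for the second. The triangle inequality then gives a constrained risk bound of the type used in [3]:
$$R(\tilde f,P_0)\ge\varepsilon'\Big(\tfrac12\int_J(u^{(r)})^2-R(\tilde f,P_u)\Big). \tag{5.17}$$
For the first choice and $\varepsilon=1/2$, one of the two risks is therefore at least $\frac1{10}\int_J(u^{(r)})^2$.

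Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $x_0$ be the left endpoint of $J$ and $Q_0=2/|J|$. For $Q\ge Q_0$, put
$$u(x)=\delta\Big(\chi(Q(x-x_0))-\int_0^1\chi(Q(y-x_0))\,dy\Big). \tag{5.18}$$
Then $\|u\|_\infty$, $\|u'\|_1$ and $|\int xu|$ are at most $\delta$. For $k\ge1$, $u^{(k)}$ is supported in $J$, and $\|u^{(k)}\|_2$ is a positive constant times $\delta Q^{k-1/2}$. If $r\ge1$ and $c_0$ is small, (3.1) shows that $u$ is admissible for
$$\delta=c_0Q^{-(s+r-1/2)},\qquad\text{and then}\quad\int_J(u^{(r)})^2\asymp\delta^2Q^{2r-1}\asymp Q^{-2s}. \tag{5.19}$$

*Proof of the lower bound in Theorem 4.1.* Use the first choice of $\zeta$.

For the term in $v$, take (5.18) and $\varepsilon=1/2$. If $r\ge1$, use (5.19) with $Q=Q_0v^{-1/(2s+2r-1)}$. If $r=0$, take $Q=Q_0$ and $\delta=c_0\sqrt v$. In both cases $\delta^2\le c_0^2v$, so for small $c_0$ the function $u$ is admissible and (5.16) holds. Since $\int_J(u^{(r)})^2\ge cv^{2s/(2s+\rho)}$, the bound follows from (5.17).

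The term in $N$ comes from the usual hypercube. Take $Q=Q_0N^{1/(2s+2r+1)}$, $\delta=c_0Q^{-(s+r)}$ and
$$u_\epsilon(x)=\delta\sum_{0\le k<\lfloor Q|J|\rfloor}\epsilon_k\,\chi''(Q(x-x_0)-k),\qquad\epsilon_k\in\{0,1\}.$$
We have $\|u_\epsilon^{(k)}\|_2\le C\delta Q^k$. The $\mathbb L^1$ modulus of continuity is at most $C\delta\min(1,Qt)\le Cc_0t^\gamma$, because $s+r\ge\gamma$. So these functions are admissible for small $c_0$.

For neighbouring vertices of the hypercube, the Kullback–Leibler divergence between the product laws is at most $C\sum_it_i^2\,\delta^2/Q\le Cc_0^2$. The squared distance between their targets is of order $\delta^2Q^{2r-1}$. Assouad's lemma [24, Theorem 2.12] gives the lower bound $c\delta^2Q^{2r}\ge cN^{-2s/(2s+2r+1)}$. □

*Proof of Theorem 4.4(b) and (c).* Use the second choice of $\zeta$, and (5.18)–(5.19) with $s=s_0$ and $Q=c_1n^{1/(2s_0+2r+1)}$. For small $c_1$ and large $n$, the hypothesis on $\tilde f$ gives
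$$\int_J(u^{(r)})^2\ge4R(\tilde f,P_u).$$
Take $\varepsilon=\min\big(1/2,\,v/(16z^*\delta^2)\big)$. Then (5.16) holds, and $P_0\in\mathcal P(s,v)$ for every $s$. By (5.17) and (5.19),
$$R(\tilde f,P_0)\ge\frac\varepsilon4\int_J(u^{(r)})^2\ge c\min\big(Q^{-2s_0},\,vQ^{2r-1}\big).$$
This is (b).

If $\alpha>\alpha^*$, then $vn^{\theta_0}(\ln n)^2=o(n^{-2s_1/(2s_1+2r+1)})$, and (a) gives the first assertion of (c). If $\alpha<\alpha^*$, both terms in the minimum in (b) are of larger order than $n^{-2s_1/(2s_1+2r+1)}$. This gives the second. □

*Proof of Proposition 4.5.* Use the first choice of $\zeta$, $\varepsilon=1/2$ and $\delta=c_0Q^{-(s+r-1/2)}$. Here $\delta\le c_0$, since $s+r\ge1/2$. In each case below, $u$ is a constant plus a fixed profile of height $\delta$, rescaled to an interval of length $1/Q\le1/2$. Constants have no wavelet coefficients, so (3.1) shows that $u$ is admissible, also for $r=0$. The squared distance between the two targets is of order $Q^{-2s}$.

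(i) Take (5.18) with $x_0=0$. Then $|\int xu|\le2\delta/Q$, so (5.16) holds for $Q=Q_0v^{-1/(2s+2r+1)}$. Apply (5.17) with $[0,1]$ in place of $J$.

(ii) Take $u(x)=-\delta\chi''(Q(x-x_0))$, with $x_0$ again the left endpoint of $J$. Since $\int_0^xu\le0$, each $X_i$ can be generated under $P_0$ as a nondecreasing function of $Z_+$ or $-Z_-$ and of an independent uniform variable. Nondecreasing functions of independent variables are associated, and hence PPQD. Here $\int xu=\delta/Q^2$, so (5.16) holds for $Q=Q_0v^{-1/(2s+2r+3)}$. Apply (5.17). □

## References

[1] Asin, N., Johannes, J. (2016) Adaptive non-parametric estimation in the presence of dependence, arXiv:1602.00531.

[2] van den Berg, J., Gandolfi, A. (2013) BK-type inequalities and generalized random-cluster representations, Probability Theory and Related Fields 157, 157–181.

[3] Brown, L.D., Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation, The Annals of Statistics 24, 2524–2535.

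[4] Capéraà, P., Genest, C. (1993) Spearman's ρ is larger than Kendall's τ for positively dependent random variables, Journal of Nonparametric Statistics 2, 183–194.

[5] Chaubey, Y.P., Doosti, H., Prakasa Rao, B.L.S. (2006) Wavelet based estimation of the derivatives of a density with associated variables, International Journal of Pure and Applied Mathematics 27, 97–106.

[6] Chesneau, C. Wavelet linear estimation of a density and its derivatives from observations of mixtures under quadrant dependence.

[7] Chicken, E., Cai, T.T. (2005) Block thresholding for density estimation: local and global adaptivity, Journal of Multivariate Analysis 95, 76–106.

[8] Cohen, A., Daubechies, I., Vial, P. (1993) Wavelets on the interval and fast wavelet transforms, Applied and Computational Harmonic Analysis 1, 54–81.

[9] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D. (1996) Density estimation by wavelet thresholding, The Annals of Statistics 24, 508–539.

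[10] Fortuin, C.M., Kasteleyn, P.W., Ginibre, J. (1971) Correlation inequalities on some partially ordered sets, Communications in Mathematical Physics 22, 89–103.

[11] Gannaz, I., Wintenberger, O. (2010) Adaptive density estimation under weak dependence, ESAIM: Probability and Statistics 14, 151–172.

[12] Hall, P., Hart, J.D. (1990) Convergence rates in density estimation for data from infinite-order moving average processes, Probability Theory and Related Fields 87, 253–274.

[13] Hall, P., Kerkyacharian, G., Picard, D. (1998) Block threshold rules for curve estimation using kernel and wavelet methods, The Annals of Statistics 26, 922–942.

[14] Hall, P., Lahiri, S.N., Truong, Y.K. (1995) On bandwidth choice for density estimation with dependent data, The Annals of Statistics 23, 2241–2263.

[15] Karlin, S., Rinott, Y. (1980) Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, Journal of Multivariate Analysis 10, 467–498.

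[16] Klein, T., Rio, E. (2005) Concentration around the mean for maxima of empirical processes, The Annals of Probability 33, 1060–1077.

[17] Lehmann, E.L. (1966) Some concepts of dependence, The Annals of Mathematical Statistics 37, 1137–1153.

[18] Lerasle, M. (2009) Adaptive density estimation for stationary processes, arXiv:0909.0999.

[19] Maiboroda, R.E. (1996) Estimators of components of mixtures with varying concentrations, Ukrain. Mat. Zh. 48, 618–622.

[20] Newman, C.M. (1980) Normal fluctuations and the FKG inequalities, Communications in Mathematical Physics 74, 119–128.

[21] Pokhyl'ko, D. (2005) Wavelet estimators of a density constructed from observations of a mixture, Theory of Probability and Mathematical Statistics 70, 135–145.

[22] Prakasa Rao, B.L.S. (2010) Wavelet linear estimation for derivatives of a density from observations of mixtures with varying mixing proportions, Indian Journal of Pure and Applied Mathematics 41, 275–291.

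[23] Tribouley, K., Viennet, G. (1998) $L_p$ adaptive density estimation in a β mixing framework, Annales de l'Institut Henri Poincaré (B) 34, 179–208.

[24] Tsybakov, A.B. (2009) Introduction to Nonparametric Estimation, Springer, New York.
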